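# Multi-Time Heap Invariants: Completeness for Universal Induction and a Limit at Linked Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant-based heap encodings translate heap programs into Horn clauses over integers. To prove a program safe, a solver needs a solution that it can write down, and equi-safety of the encoding does not guarantee one. We present *multi-time heap invariants*, an encoding of programs with Presburger-definable steps into four Horn clauses. Its only parameter is a number $k$ of time indices. The encoding is sound, and it is complete for deterministic programs. Our main theorem covers nondeterministic programs as well: the clauses have a quantifier-free linear-arithmetic solution for some $k$ exactly when safety is provable by induction on universally quantified formulas about the execution. We also exhibit a limit. A program that inserts and removes list nodes at arbitrary positions, and then checks acyclicity, has no such proof. This remains true after adding any history variables that occupy $n^{o(1)}$ bits on executions of size $n$.

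## 1 Introduction

Reasoning about an unbounded heap usually requires quantified invariants, while solvers for Constrained Horn Clauses (CHCs) work best with quantifier-free arithmetic. Invariant-based encodings bridge this gap by replacing the heap with predicates over a few cells [3, 15, 19]. Esen, Rümmer and Weber [8] showed that such an encoding can be both sound and complete. Their predicates are indexed by the program input and by time, and for a deterministic program the least interpretation records exactly the values that are read.

This completeness concerns set-theoretic interpretations. It leaves open which programs have solutions *in linear arithmetic*, the language in which solvers look for them. No sound, computable encoding can provide such solutions for all safe programs, since linear solutions can be enumerated and checked, whereas safety is not recursively enumerable. We can, however, ask for an encoding that preserves all proofs in a natural proof system.

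We present such an encoding for *universal induction over executions*. A proof in this system may use any number of universally quantified lemmas. It may relate states at different times, and it may nest inductions over time, addresses and data, in either direction. The encoding receives no lemmas, quantifier instantiations or alignments of loops, and it performs no proof search. It only compares tuples of $k$ snapshots using the program's step relation. Nevertheless, every proof in the system becomes a quantifier-free solution for some $k$, and every such solution becomes a proof.

The characterisation lets us ask whether encodings of this kind can replace shape analysis. We show that they cannot: acyclicity of a singly-linked list under insertion and removal is beyond every $k$. Adding counters, caches, checksums or time stamps of small size does not help.

### 1.1 Contributions

For programs with Presburger-definable steps, we contribute:

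1. An encoding $\mathit{Enc}_k$ that is sound without determinising the program, and complete for deterministic programs (Theorem 4.2).
2. A proof that $\mathit{Enc}_k(p)$ has a linear solution for some $k$ if and only if $p$ is provable by universal induction (Theorem 5.3).
3. A safe list program that is not provable in this way, under any extension by small history variables and write-only tags (Theorem 6.3).
4. As a consequence, a proof that the two base encodings of [8] have no quantifier-free solution for this program when its choices come from an input array (Corollary 6.4).

### 1.2 Organization of the Paper

Section 2 gives an example. Section 3 defines programs and universal induction. Section 4 introduces the encoding, Section 5 characterises its linear solutions, and Section 6 treats linked lists. Section 7 discusses related work. The appendix contains the proofs of three technical lemmas.

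## 2 Motivating Example

The following program stores $n$ arbitrary numbers and adds them up twice. Each loop iteration counts as one step.

```
s := 0; s' := 0
for i := 0 to n-1 { h[i] := *; s := s + h[i] }
for i := 0 to n-1 { s' := s' + h[i] }
assert(s = s')
```

### 2.1 State Invariants

No universally quantified state invariant proves the assertion. Suppose that $\forall z.\,\theta$ does, where $\theta$ is quantifier-free and reads at most $q$ cells. Consider the state between the loops with $n=q+1$, $s=1$ and all cells zero. This state leads to failure, so it falsifies $\theta$ for some $z$. One of the first $n$ cells is not read by that instance. Setting this cell to $1$ gives a reachable state that still falsifies $\theta$, a contradiction.

### 2.2 A Proof over the Execution

Write $s(t)$, $s'(t)$ and $h(t,a)$ for the values at time $t$. Routine inductions determine the loop counter at each time, show that each sum is constant outside its own loop, and give

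$$h(t,j)=s(j+1)-s(j)\qquad (j<n,\ j<t).$$

Induction on $j\le n$ then yields $s'(n+j)=s(j)$, and the assertion follows.

The last lemma is linear, but it relates two moments that are $n$ steps apart. Our predicates therefore take several snapshots of one execution as arguments. Which moments to relate is left to the solution.

## 3 Preliminaries

All variables range over $\mathbb N$; integers can be coded by a Presburger-definable bijection. We write $\prec$ for the lexicographic order on tuples of equal length. A *linear solution* of a set of CHCs interprets its predicates by quantifier-free formulas of linear arithmetic, with divisibility by constants. By quantifier elimination, any Presburger-definable solution gives a linear one.

### 3.1 Programs

A state consists of a stack $x\in\mathbb N^d$, which includes the control location, and a heap $h:\mathbb N\to\mathbb N^r$. A *program* $p$ is given by Presburger formulas $\mathit{Init}$, $\mathit{Cell}$, $\mathit{Step}$, $\mathit{Err}$ and a Presburger-definable function $\alpha$, the address accessed next.

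An *execution* on input $\mathit{in}$ is a sequence $(x_0,h_0),\dots,(x_n,h_n)$ such that:

- $\mathit{Init}(\mathit{in},x_0)$ holds, and $\mathit{Cell}(h_0(a))$ holds for every $a$;
- for $t<n$ and $a=\alpha(x_t)$, we have $\mathit{Step}(x_t,h_t(a),h_{t+1}(a),x_{t+1})$, and $h_{t+1}$ agrees with $h_t$ outside $a$.

The execution *fails* if $\mathit{Err}(x_n)$, and $p$ is *safe* if no execution fails. We assume that error states idle, that is, $\mathit{Err}(x)$ implies $\mathit{Step}(x,v,v,x)$. The program is *deterministic* if $\mathit{Cell}$ has exactly one solution, $\mathit{Init}$ allows at most one stack per input, and $\mathit{Step}$ allows at most one $(v',x')$ per $(x,v)$.

A read-only *input array* is modelled by a cell field that is initially arbitrary and never changes. Interleaving concurrency is modelled by keeping thread states on the heap.

### 3.2 Universal Induction

Take a first-order language with a symbol for every Presburger-definable function and relation. Let $\mathit{Pres}$ be the set of its universal sentences that are true in $\mathbb N$. Since least witnesses are definable, $\mathit{Pres}$ entails every true sentence of this language.

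Add constants $\mathit{in},N$ and tuples of function symbols $X(t)$ and $H(t,a)$. Write $\hat n=\min(n,N)$ and $\alpha_t=\alpha(X(t))$. The *trace axioms* $\mathit{Tr}(p)$ are the universal closures of:

- **(T1)** $\mathit{Init}(\mathit{in},X(0))\wedge \mathit{Cell}(H(0,a))\wedge \mathit{Err}(X(N))$.
- **(T2)** $t<N\to \mathit{Step}(X(t),H(t,\alpha_t),H(t+1,\alpha_t),X(t+1))$.
- **(T3)** $t<N\wedge a\ne\alpha_t\to H(t+1,a)=H(t,a)$.
- **(T4)** $\mathit{in}$, $\alpha_t$ and all components of $X(t)$ and $H(t,a)$ are less than $N$.
- **(T5)** $X(t)=X(\hat t)\wedge H(t,a)=H(\hat t,\hat a)$.

Axioms (T1)–(T3) describe a failing execution, and the other two normalise it. Given any failing execution, set all cells that it never accesses to one fixed value satisfying $\mathit{Cell}$. Only finitely many numbers then occur, so we can idle until the length $N$ exceeds them all. Hence *$p$ is unsafe if and only if $\mathit{Tr}(p)$ has a model over $\mathbb N$.*

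Let $\mathit{Ind}$ consist of the axioms

$$\forall z.\ \big(\varphi(0,z)\wedge\forall n\,(\varphi(n,z)\to\varphi(n+1,z))\big)\to\forall n\,\varphi(n,z)$$

for all universal formulas $\varphi$ of the extended language, where $z$ is a tuple of parameters.

**Definition 3.1 (Provability by universal induction).** A program $p$ is *$\forall$-provable* if $\mathit{Pres}+\mathit{Tr}(p)+\mathit{Ind}$ is inconsistent.

Every $\forall$-provable program is safe. Backward induction is available by substituting $N-n$ for time. A prophecy of the state $j$ steps before the end of the execution is the term $X(N-j)$.

### 3.3 Existing Encodings

The encodings $\mathit{Enc}_R$ and $\mathit{Enc}_{RW}$ of [8] track one arbitrary address. In $\mathit{Enc}_R$, a read of the tracked address asserts $R(\mathit{in},\mathit{cnt},v)$ for the tracked value $v$, and any other read assumes $R$ for its result. Here $\mathit{cnt}$ counts accesses. In $\mathit{Enc}_{RW}$, the tracked value is the count of the last write, and a predicate $W$ relates that count to the object written.

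When discussing these encodings, we regard $\mathit{cnt}$ as part of the stack of $p$. For $\mathit{Enc}_{RW}$, each cell $a$ also carries the count $\tau(a)$ of its last write. The inserted code uses native nondeterminism, and its temporaries are local to it.

**Proposition 3.2 (Solutions give proofs).** *Suppose $\mathit{Enc}_R(p)$ or $\mathit{Enc}_{RW}(p)$ has a solution whose predicates and location invariants are quantifier-free formulas over linear arithmetic and reads of an input array. Then $p$ is $\forall$-provable. The same holds for any encoding obtained by finitely instantiating the verification conditions of a template $\forall \bar a.\,J(\mathit{in},x,\bar a,h(\bar a))$, as in [3, 19].*

*Proof.* A valid quantifier-free formula over linear arithmetic and an uninterpreted function follows from $\mathit{Pres}$, by Ackermann's reduction. We may therefore use the solved clauses in a proof. One induction shows that the input array never changes. It then suffices to find a universal state invariant $I$ and apply $\mathit{Ind}$ to "$t\le N$ implies that $I$ holds at time $t$".

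For a template encoding, $I$ is the template. For $\mathit{Enc}_R$, let $J$ combine the location invariants, and take $I=\forall a.\,J(\mathit{in},x,a,h(a))$. At a read of address $b$, the instance $a=b$ establishes $R$ for the value $h(b)$. Every other instance can then pass its assumption with that value. All other statements preserve each instance separately.

For $\mathit{Enc}_{RW}$, take $I=\forall a.\,J(\mathit{in},x,a,\tau(a))\wedge W(\mathit{in},\tau(a),h(a))$. At a read of $b$, the instance $a=b$ supplies both assumed facts. At a write or allocation, the assertion supplies the new fact about $W$. In each case $I$ holds initially and excludes errors. ∎

## 4 The Multi-Time Heap Invariant Encoding ($\mathit{Enc}_k$)

### 4.1 Translating $p$ into $\mathit{Enc}_k(p)$

All notions below depend on the parameters $(\mathit{in},N)$, which we leave implicit.

A *sample* $(t,a,x,v)$ claims that at time $t$ the stack is $x$ and cell $a$ holds $v$. Its *point* is $(t,a)$. The sample is *well formed* if:

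- $t,a\le N$, and $\mathit{in}$, $\alpha(x)$ and all components of $x,v$ are less than $N$;
- $t=0$ implies $\mathit{Init}(\mathit{in},x)\wedge\mathit{Cell}(v)$, and $t=N$ implies $\mathit{Err}(x)$.

A set of well-formed samples is *coherent* if every ordered pair $(t,a,x,v)$, $(t',a',x',v')$ of its members satisfies:

- **(C1)** If $t'=t$, then $x'=x$. If also $a'=a$, then $v'=v$.
- **(C2)** If $t'=t+1$ and $a=\alpha(x)$, then $\exists v''.\ \mathit{Step}(x,v,v'',x')\wedge(a'=a\to v'=v'')$.
- **(C3)** If $t'=t+1$ and $a'=a\ne\alpha(x)$, then $v'=v$.

Fix $k\ge1$. A *view* $(u,e)$ is a list of $k$ samples, split into an *index* $u=(t_1,a_1,\dots,t_k,a_k)\in[0,N]^{2k}$ and *contents* $e=(x_1,v_1,\dots,x_k,v_k)$. The Presburger formula $\mathit{Coh}$ says that the samples of its arguments together form a coherent set. Let $w^+$ be the lexicographic successor of an index $w$, and let $\mathit{top}=(N,\dots,N)$.

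The encoding $\mathit{Enc}_k(p)$ has two predicates $V$ and $L$, both of which also take the arguments $(\mathit{in},N)$:

$$
\begin{aligned}
&\text{(H1)}& \mathit{Coh}(u,e)&\to L(u,e,0)\\
&\text{(H2)}& L(u,e,w)\wedge w\prec u\wedge V(w,f)\wedge \mathit{Coh}(u,e,w,f)&\to L(u,e,w^+)\\
&\text{(H3)}& L(u,e,u)&\to V(u,e)\\
&\text{(H4)}& V(\mathit{top},e)&\to\mathit{false}
\end{aligned}
$$

The predicate $L$ implements a loop over all indices below $u$. A view enters $V$ once it has a coherent partner in $V$ at each of them.

### 4.2 Correctness of $\mathit{Enc}_k$

We first eliminate the loop predicate. Call a set $V$ of views *closed* if it has the following property for all parameter values: whenever $(u,e)$ is coherent, and for every index $w\prec u$ some $(w,f)\in V$ is coherent with it, we have $(u,e)\in V$.

**Lemma 4.1 (Closed sets).** *$\mathit{Enc}_k(p)$ is satisfiable if and only if some closed set contains no view with index $\mathit{top}$. It has a linear solution if and only if some such set is Presburger-definable.*

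*Proof.* Suppose $V,L$ satisfy the clauses. Given a coherent view with partners at all smaller indices, apply (H1), then (H2) once per index, then (H3). This shows that $V$ is closed, and (H4) excludes $\mathit{top}$.

Conversely, given $V$, define $L(u,e,w)$ to mean that $(u,e)$ is coherent and has a coherent partner in $V$ at every index below $w$. Then (H1) and (H2) hold, (H3) is closedness, and (H4) holds by assumption. If $V$ is Presburger-definable, so is $L$. ∎

**Theorem 4.2 ($\mathit{Enc}_k$ is correct).** *Let $k\ge1$. If $\mathit{Enc}_k(p)$ is satisfiable, then $p$ is safe. If $p$ is deterministic, the converse holds too.*

*Proof.* If $p$ is unsafe, take a model of $\mathit{Tr}(p)$ over $\mathbb N$. Its samples form a coherent set. By induction along $\prec$, every closed set contains all its views, including the one at $\mathit{top}$.

Now let $p$ be deterministic and safe. Call $(t,a,x,v)$ *genuine* if the execution on $\mathit{in}$ reaches time $t$ with $x_t=x$ and $h_t(a)=v$. Let $V$ consist of the coherent views with only genuine samples. By safety, $V$ has no view at $\mathit{top}$.

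To see that $V$ is closed, let $(u,e)$ be coherent with partners at all smaller indices, and let $(t,a,x,v)$ be one of its samples. If $t=0$, the sample is genuine. Otherwise, replacing $(t,a)$ in $u$ by $(t-1,b)$ gives a smaller index for every $b\le N$. So the sample is coherent with a genuine sample at each such point, and in particular $\alpha(x_{t-1})<N$. For $b=\alpha(x_{t-1})$, condition (C2) gives $x=x_t$, and also $v=h_t(a)$ if $a=\alpha(x_{t-1})$. For any other $a$, use (C3) with $b=a$. ∎

## 5 Linear Solutions and Universal Induction

We turn a proof into a solution in two steps, whose proofs are given in Appendix A.1. The first removes all inductions in favour of a single lexicographic descent.

**Lemma 5.1 (Descent).** *Let $p$ be $\forall$-provable. Then there are a quantifier-free formula $G(y)$ of the extended language, with $y$ a tuple, and a constant $c\ge1$ such that, for $y^\circ=(cN,\dots,cN)$:*

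1. *$\mathit{Pres}$ proves $G(y^\circ)$ and $G(y)\to\max y\le cN$;*
2. *$\mathit{Pres}+\mathit{Tr}(p)$ proves $G(y)\to\exists y'.\ y'\prec y\wedge G(y')$.*

One step of this descent inspects only boundedly many points of the execution. An index can therefore store $y$, a countdown for the current step, and the points inspected so far. This gives the second step.

**Lemma 5.2 (Descent gives a closed set).** *If $G$ and $c$ are as in Lemma 5.1, then for all sufficiently large $k$ there is a Presburger-definable closed set with no view at $\mathit{top}$.*

**Theorem 5.3 ($\mathit{Enc}_k$ captures universal induction).** *For every program $p$ as in Section 3.1, deterministic or not, the following are equivalent:*

1. *$p$ is $\forall$-provable.*
2. *$\mathit{Enc}_k(p)$ has a linear solution for all sufficiently large $k$.*
3. *$\mathit{Enc}_k(p)$ has a linear solution for some $k$.*

*Proof.* Lemmas 5.1, 5.2 and 4.1 give $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is trivial.

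For $(3)\Rightarrow(1)$, let $V$ be a Presburger-definable closed set with no view at $\mathit{top}$. Both properties are true Presburger sentences, so we may use them in $\mathit{Pres}+\mathit{Tr}(p)+\mathit{Ind}$. For an index $u$, put

$$e(u)=\big(X(t_1),H(t_1,a_1),\dots,X(t_k),H(t_k,a_k)\big).$$

By (T1)–(T4), any two views $(u,e(u))$ and $(w,e(w))$ are coherent. Hence the quantifier-free formula $\theta(u)=V(u,e(u))$ is *progressive*: it holds at an index whenever it holds at all smaller ones.

For each fixed $j$, the theory proves that a progressive quantifier-free formula, possibly with parameters, holds throughout $[0,N]^j$. This is trivial for $j=0$. For $j>0$, apply $\mathit{Ind}$ to

$$\varphi(n)=\forall u\in[0,N]^j.\ u_1<n\to\theta(u).$$

If $\varphi(n)$ holds and $n\le N$, then $\theta(n,\cdot)$ is progressive on $[0,N]^{j-1}$, so the case $j-1$ gives $\varphi(n+1)$. For $n>N$ there is nothing to prove.

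We obtain $V(\mathit{top},e(\mathit{top}))$, a contradiction. ∎

By Proposition 3.2, the family $\mathit{Enc}_k$ has a linear solution whenever one of the encodings listed there has a quantifier-free one. Moreover, that solution mentions no array, even if the original solution reads an input array. The program of Section 2 has a linear solution as well, although it has no universal state invariant.

## 6 A Limit: Acyclicity of Linked Lists

Consider the following program $\mathit{List}$. Each cell holds one pointer. As in [8], `alloc` returns the addresses $1,2,\dots$ in order, and writes to unallocated cells are ignored. Unallocated cells hold $0$.

```
end := alloc(0); head := alloc(end)
while (*) {
  p := *; q := read(p); assume(q != 0)     // p is any list node
  if (*) { r := alloc(q); write(p, r) }    // insert after p
  else   { r := read(q); assume(r != 0)    // remove after p
           write(p, r); write(q, 0) }
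}
s := *; p := read(s)
while (p != 0) { assert(p != s); p := read(p) }
```

The program is safe, because between operations the cells with nonzero contents form one simple path from `head` to `end`. The choices `*` may be nondeterministic, or they may be read consecutively from an input array, as in the implementation of [8]. Our results hold for both versions.

**Definition 6.1 (Small extension).** An *extension* of $\mathit{List}$ adds:

- *history variables*, which have fixed initial values and are updated at each step by a total function of the old stack and the new values of the original variables;
- *tag fields*, which are initially zero, are set to a function of the stack whenever their cell is written or allocated, and are never read.

These functions are Presburger-definable. The additions do not influence the original variables, and error states still idle. The extension is *small* if the history variables occupy $n^{o(1)}$ bits in all executions whose length and original variables are bounded by $n$.

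Any finite collection of polynomially bounded history variables is small. This includes the counters, caches and write counts of [8].

The obstruction comes from a contradictory system of parity constraints. Let $E$ be the edge set of the $m\times m$ grid graph, with vertices numbered $1,\dots,m^2$. An assignment $b\in\{0,1\}^E$ *satisfies* vertex $c$ if $\sum_{e\ni c}b_e$ is odd for $c=1$, and even for $c>1$. The following lemma, proved in Appendix A.2, hides this system in the list in a way that the history variables cannot follow.

**Lemma 6.2 (Locally legal runs).** *Let $p$ be a small extension of $\mathit{List}$ and let $m\ge2$. There are a number $N$, a time $t_c<N$ for each vertex $c$, sets $D(t,a)\subseteq E$ of size at most $27$, and sequences $\sigma_b$ of $N+1$ states for $b\in\{0,1\}^E$, such that:*

1. *$\sigma_b$ satisfies (T1)–(T4) with $\mathit{in}=0$ at times up to $N$, except that (T2) may fail at $t_c$ when $b$ does not satisfy $c$;*
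2. *the sample of $\sigma_b$ at $(t,a)$ depends only on the restriction of $b$ to $D(t,a)$;*
3. *$D(t_c,a)$ contains all edges at $c$.*

**Theorem 6.3 (List acyclicity is not $\forall$-provable).** *For every small extension $p$ of $\mathit{List}$ and every $k$, the clauses $\mathit{Enc}_k(p)$ are unsatisfiable. Consequently, $p$ is safe but not $\forall$-provable.*

*Proof.* Apply Lemma 6.2 with $m=108k+1$. For an index $u$, let $D(u)$ be the union of the sets $D(t,a)$ over its $k$ points, and let $\sigma_b|u$ be the view of $\sigma_b$ at $u$. A row or column of the grid is *free for $u$* if it contains no endpoint of an edge in $D(u)$. At most $54k$ rows and $54k$ columns are not free.

Call $b$ *good for $u$* if it violates exactly one vertex, and that vertex lies in a row free for $u$. The zero assignment violates only vertex $1$. Flipping the edges of a path that starts at the violated vertex moves the violation to the other end. So every index has a good assignment.

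Let $b$ be good for $u$, and let $w$ be any index. Choose a column free for $u$, and a row free for both $u$ and $w$. Move the violation along its row to the chosen column, and then along that column to the chosen row. No edge of $D(u)$ is flipped. The resulting $b'$ is good for both indices, and $\sigma_{b'}|u=\sigma_b|u$ by property 2.

Let $c$ be the vertex violated by $b'$. By property 3, $t_c$ is not a time of $u$ or of $w$. Every step starting at a sampled time is therefore legal, by property 1. Hence $\sigma_b|u$ and $\sigma_{b'}|w$ are coherent together.

By induction along $\prec$, every closed set contains $\sigma_b|u$ whenever $b$ is good for $u$. In particular, it contains a view at $\mathit{top}$. The claims follow from Lemma 4.1 and Theorem 5.3. ∎

**Corollary 6.4.** *Let $\mathit{List}$ read its choices from an input array. Then neither $\mathit{Enc}_R$, nor $\mathit{Enc}_{RW}$, nor any template encoding of Proposition 3.2 has a quantifier-free solution over linear arithmetic and reads of that array. The same holds when they are applied to any extension of $\mathit{List}$ by small history variables.*

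*Proof.* The counter $\mathit{cnt}$ is a small history variable and $\tau$ is a tag. Combine Proposition 3.2 with Theorem 6.3. ∎

The corollary does not cover the other determinisation in [8], which packs all choices into one integer seed.

## 7 Related Work

**CHC-Based Approaches.** The closest work is that of Esen, Rümmer and Weber [8], from which we take the indexing of heap predicates by input and time. It builds on space invariants [15]. Bjørner, McMillan and Rybalchenko [3] and Monniaux and Gonnord [19] use predicates over several cells of one state. Braine, Gonnord and Monniaux [4] study completeness of such transformations relative to models expressible in the cell abstraction. Hoenicke, Majumdar and Podelski [12] relate $k$-thread-modular proofs to universally quantified invariants. These completeness results concern state invariants. Theorem 5.3 covers induction over whole executions and produces solutions in linear arithmetic.

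Voss, Heath and Harris [24] prove heap programs safe using relational invariants over synthesised grammars of executions. Itzhaky, Shoham and Vizel [14] express the search for an alignment of executions in Horn form, by describing states that are doomed under each of finitely many choices. Clause (H2) uses the same dualisation, with a loop over unboundedly many choices.

**Prophecy and Reasoning over Traces.** Prophecy and history variables are used to remove quantifiers by Mann et al. [18] and by Vick and McMillan [23]. Frenkel et al. [10] combine prophecy with forward and backward proof steps. Trace logic [11] reasons about explicit time points in a first-order prover. In these methods, auxiliary variables or lemmas have to be selected. Our encoding requires only $k$.

**Logic and Proof Complexity.** Closed sets are an ordered form of local consistency, which is connected to pebble games and resolution width [1, 16]. Lemma 5.1 adapts the priority argument of Ackermann's substitution method (see [2]) and the compactness argument of Krajíček, Pudlák and Takeuti [17]. It parallels the characterisation of bounded induction by local search due to Buss and Krajíček [5]. Section 6 uses Tseitin's parity formulas [22], a moving twist as in Cai, Fürer and Immerman [6], Erdős's box theorem [7], and the idea of selecting one bit from a long string, as in lifting theorems [20].

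**Methods Based on Reachability and Shape Analysis.** Crossing two edges to split off a cycle is a classical argument in finite model theory [9]. Zeume and Schwentick [25] prove lower bounds for maintaining reachability with quantifier-free updates. Our lower bound concerns inductive proofs, which may inspect several states at once. It does not apply to methods that maintain a reachability relation over all nodes [13] or use inductive heap predicates [21].

## 8 Conclusion

We have given four Horn clauses whose linear solutions, as $k$ varies, capture exactly the safety proofs by universal induction over executions. We have also shown that this proof system misses a basic property of linked lists, whichever small history variables are added.

Our results concern the existence of solutions. The value of $k$ extracted from a proof may be large, and we have not evaluated the encoding with a solver. It remains open whether a comparably simple encoding, independent of the data structure, also captures proofs with inductive heap predicates.

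## References

[1] A. Atserias, V. Dalmau. A combinatorial characterization of resolution width. JCSS, 2008.

[2] J. Avigad. Update procedures and the 1-consistency of arithmetic. Math. Logic Quarterly, 2002.

[3] N. Bjørner, K. McMillan, A. Rybalchenko. On solving universally quantified Horn clauses. SAS 2013.

[4] J. Braine, L. Gonnord, D. Monniaux. Data abstraction: a general framework to handle program verification of data structures. SAS 2021.

[5] S. Buss, J. Krajíček. An application of Boolean complexity to separation problems in bounded arithmetic. Proc. London Math. Soc., 1994.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[7] P. Erdős. On extremal problems of graphs and generalized graphs. Israel J. Math., 1964.

[8] Z. Esen, P. Rümmer, T. Weber. Sound and complete invariant-based heap encodings. arXiv:2504.15844.

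[9] R. Fagin, L. Stockmeyer, M. Vardi. On monadic NP vs. monadic co-NP. Information and Computation, 1995.

[10] E. Frenkel, K. McMillan, O. Padon, S. Shoham. Simplifying safety proofs with forward-backward reasoning and prophecy. PLDI 2026.

[11] P. Georgiou, B. Gleiss, L. Kovács. Trace logic for inductive loop reasoning. FMCAD 2020.

[12] J. Hoenicke, R. Majumdar, A. Podelski. Thread modularity at many levels. POPL 2017.

[13] S. Itzhaky, A. Banerjee, N. Immerman, A. Nanevski, M. Sagiv. Effectively-propositional reasoning about reachability in linked data structures. CAV 2013.

[14] S. Itzhaky, S. Shoham, Y. Vizel. Hyperproperty verification as CHC satisfiability. ESOP 2024.

[15] T. Kahsai, R. Kersten, P. Rümmer, M. Schäf. Quantified heap invariants for object-oriented programs. LPAR 2017.

[16] P. Kolaitis, M. Vardi. A game-theoretic approach to constraint satisfaction. AAAI 2000.

[17] J. Krajíček, P. Pudlák, G. Takeuti. Bounded arithmetic and the polynomial hierarchy. Ann. Pure Appl. Logic, 1991.

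[18] M. Mann, A. Irfan, A. Griggio, O. Padon, C. Barrett. Counterexample-guided prophecy for model checking modulo the theory of arrays. TACAS 2021.

[19] D. Monniaux, L. Gonnord. Cell morphing: from array programs to array-free Horn clauses. SAS 2016.

[20] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. Combinatorica, 1999.

[21] J. Reynolds. Separation logic: a logic for shared mutable data structures. LICS 2002.

[22] G. Tseitin. On the complexity of derivation in propositional calculus. 1968.

[23] C. Vick, K. McMillan. Synthesizing history and prophecy variables for symbolic model checking. VMCAI 2023.

[24] C. Voss, D. Heath, W. Harris. Proofs as relational invariants of synthesized execution grammars. arXiv:1710.03357.

[25] T. Zeume, T. Schwentick. On the quantifier-free dynamic complexity of reachability. arXiv:1306.3056.

## A Appendix

### A.1 From Proofs to Linear Solutions

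Write $T=\mathit{Pres}+\mathit{Tr}(p)$. This is a universal theory, and it proves $N\ge1$.

Every Presburger-definable function grows at most linearly. Indeed, its graph is a Boolean combination of linear inequalities and congruences modulo some $\mu$. If a value exceeded a suitable linear bound in the arguments, adding $\mu$ to it would change no atom, contradicting uniqueness. Together with (T4), this gives:

> **Linear growth.** For every term $s(z)$ there is a constant $C$ such that $T$ proves $s(z)\le C(N+\max z)$.

#### Proof of Lemma 5.1

Call a quantifier-free formula $\psi(y,z)$ a *search formula* if, for some terms $o(z)$ and $B(z)$, the theory $T$ proves

$$\psi(o(z),z)\qquad\text{and}\qquad\psi(y,z)\to\max y\le B(z).$$

Let $\mathit{Min}_\psi(y,z)$ be the universal formula $\psi(y,z)\wedge\forall y'\,(y'\prec y\to\neg\psi(y',z))$.

**Step 1: minima imply induction.** We show that a model of $T$ satisfies $\mathit{Ind}$ if it satisfies $\forall z\exists y\,\mathit{Min}_\psi(y,z)$ for all search formulas $\psi$.

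Let $\varphi(n,z)$ be universal. In the existential formula $\neg\varphi$, name the arguments of each occurrence of $X$ and $H$ by fresh existential variables, innermost first. By (T5), we may first cut these arguments off at $N$. The original quantified variables then no longer occur under $X$ or $H$, so their quantifiers can be absorbed into a Presburger relation $\chi$. Thus $T$ proves

$$\neg\varphi(n,z)\leftrightarrow\exists u.\ \chi(n,z,u,e(u)).$$

Here $e(u)$ is as in Theorem 5.3, the relation $\chi$ may mention $\mathit{in}$ and $N$, and $\chi$ implies $\max u\le N$.

The least $n$ satisfying $\chi$, taken to be $0$ if there is none, is a Presburger-definable function of the other arguments. By linear growth, there is a term $B(z)\ge N$ that exceeds it for all $u$ with $\max u\le N$. Then

$$\psi((n,u),z)\ =\ \big(\chi(n,z,u,e(u))\wedge n<B(z)\big)\ \vee\ (n,u)=(B(z),0)$$

is a search formula.

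Suppose that $\varphi(0,z)$ holds but $\varphi(\cdot,z)$ fails somewhere. Then the first disjunct has a solution, so the minimal solution $(n,u)$ of $\psi$ satisfies the first disjunct. Hence $\neg\varphi(n,z)$ holds and $n>0$. By minimality, $\varphi(n-1,z)$ holds. So the induction step for $\varphi$ fails, which verifies the induction axiom.

**Step 2: finitely many minima are inconsistent.** Introduce tuples of fresh constants $\gamma_1,\gamma_2,\dots$. By dovetailing, list pairs $(\psi_j,s_j)$ such that:

- $\psi_j$ is a search formula, and $\gamma_j$ has the length of its first argument;
- $s_j$ is a tuple of closed terms for its second argument, whose fresh constants are among $\gamma_1,\dots,\gamma_{j-1}$;
- every pair of a search formula and a matching tuple of closed terms occurs.

Suppose that $T$ together with all sentences $\mathit{Min}_{\psi_j}(\gamma_j,s_j)$ has a model. All these axioms are universal, so the values of the closed terms form a model too. In that model, every search formula has a minimum for all parameters. By Step 1 it satisfies $\mathit{Ind}$, contradicting $\forall$-provability. By compactness, $T$ is already inconsistent with the first $m$ of these sentences, for some $m\ge1$.

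**Step 3: the descent.** Replace each $\gamma_j$ by a tuple of variables $y_j$, and put

$$G_0(y_1,\dots,y_m)=\bigwedge_{j\le m}\psi_j\big(y_j,s_j(y_1,\dots,y_{j-1})\big).$$

We reason in $T$. Any solution of the first $j$ conjuncts extends to a solution of $G_0$, using the terms $o$ of the remaining search formulas. In particular, $G_0$ has a solution. Applying linear growth to the bounds $B$ in turn gives a constant $c$ with $G_0(y)\to\max y<cN$.

If $G_0(y)$ holds, then by Step 2 some $y_j$ is not a minimal solution of its conjunct. Keep $y_1,\dots,y_{j-1}$, replace $y_j$ by a smaller solution, and extend. The result is a solution $y'\prec y$ of $G_0$. Every solution of $G_0$ also lies below $y^\circ$. Therefore

$$G(y)\ =\ \max y\le cN\wedge\big(G_0(y)\vee y=y^\circ\big)$$

has the required properties. ∎

#### Proof of Lemma 5.2

**Step 1: one descent step as a finite formula.** Since $T$ is universal, Herbrand's theorem gives finitely many candidate terms for $y'$ in Lemma 5.1(2). Definition by cases is available in the language, so they combine into one tuple of terms $F(y)$. A second application gives a finite conjunction $\Delta(y)$ of instances of trace axioms such that $\mathit{Pres}$ proves

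$$\Delta(y)\wedge G(y)\ \to\ F(y)\prec y\wedge G(F(y)).\tag{$*$}$$

Thus $(*)$ is true over $\mathbb N$ under *every* interpretation of $\mathit{in},N,X,H$. The same holds for the statements in Lemma 5.1(1).

A *query* is a subterm $X(s)$ or $H(s,s')$. Its *point* is the pair of terms $(\hat s,0)$ or $(\hat s,\hat s')$, respectively. List the points of all queries in $(*)$ as $q_1(y),\dots,q_n(y)$. Put inner queries before outer ones, and let the first $n_0$ be those of $G(y)$.

**Step 2: evaluating terms on samples.** A coherent set $S$ interprets $X$ and $H$ as follows. The value $X(t)$ is the stack of its samples at time $\hat t$, and $H(t,a)$ is the cell value of its sample at $(\hat t,\hat a)$. Missing values are zero. This is well defined by (C1).

For given $y$, write $A^S$ for the resulting value of a term or formula $A$. We say that $S$ *covers* $A$ if it has a sample at $q^S$ for the point $q$ of every query in $A$. We need two observations.

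**(O1)** *Suppose $S\cup S'$ is coherent, and both $S$ and $S'$ have a sample at $q^S$ for the point $q$ of every query in $A$. Then $A^S=A^{S'}$.*

This follows by induction on subterms. The arguments of a query have equal values under both interpretations, and the two samples at its point agree by (C1).

**(O2)** *If a nonempty coherent set $S$ covers an instance of a trace axiom, then the instance is true under $S$.*

For (T1) and (T4) this is well-formedness, and (T5) holds by definition. For (T2) with $t<N$, we have $\alpha_t<N$, and $S$ has samples at $(t,\alpha_t)$ and $(t+1,\alpha_t)$. Their stacks are $X(t)$ and $X(t+1)$, so (C2) applies. For (T3), $a\ne\alpha_t$ implies $\hat a\ne\alpha_t$ because $\alpha_t<N$, so (C3) applies.

**Step 3: storing the descent in an index.** There are no coherent views for $N=0$, so assume $N\ge1$. Code a number $i\le cN$ by the $c$ entries

$$\min\big(N,\max(0,i-jN)\big),\qquad j=0,\dots,c-1.$$

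These entries are monotone in $i$ and sum to $i$, so the code is strictly increasing for $\prec$.

For $\max y\le cN$ and $0\le\ell\le n$, let $[y,\ell]$ consist of the codes of the components of $y$, followed by $\ell$ zeros and $n-\ell$ copies of $N$. Append one more $N$ if this is needed to make the length even. Then:

- $[y,\ell+1]\prec[y,\ell]$;
- $[y',\ell']\prec[y,\ell]$ whenever $y'\prec y$;
- $[y^\circ,0]=(N,\dots,N)$.

Let $k$ be large enough for an index to hold $[y,\ell]$ followed by $n$ points. Call a coherent view with sample set $S$ *marked* if, for some $y$ and $\ell$:

1. its index begins with $[y,\ell],\,q_1(y)^S,\dots,q_\ell(y)^S$; and
2. either $y=y^\circ$, or $\ell\ge n_0$ and $G(y)^S$ is true.

Being marked is Presburger-definable, since $X$ and $H$ are interpreted by finite case distinctions over the $k$ samples. Every coherent view at $\mathit{top}$ is marked, with $y=y^\circ$ and $\ell=0$.

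**Step 4: the unmarked coherent views form a closed set.** It suffices to show that every marked view $(u,e)$ has an index $w\prec u$ at which all views coherent with it are marked. Let $S,y,\ell$ witness that $(u,e)$ is marked. In both cases below, we pad $w$ with zeros, and $S'$ denotes the sample set of any view at $w$ that is coherent with $(u,e)$.

*Case $\ell<n$.* Take

$$w=\big([y,\ell+1],\,q_1(y)^S,\dots,q_{\ell+1}(y)^S\big).$$

Every query inside $q_1,\dots,q_{\ell+1}$ has its point among $q_1,\dots,q_\ell$. Both $S$ and $S'$ have samples at the $S$-values of these points. By (O1), $q_j(y)^{S'}=q_j(y)^S$ for $j\le\ell+1$. If $y\ne y^\circ$, then $\ell\ge n_0$, so (O1) also gives $G(y)^{S'}$. The new view is therefore marked.

*Case $\ell=n$.* Now $S$ covers $(*)$, so $\Delta(y)^S$ holds by (O2). Also $G(y)^S$ holds, by Lemma 5.1(1) if $y=y^\circ$. Hence $y'=F(y)^S$ satisfies $y'\prec y$ and $G(y')^S$, and so $\max y'\le cN$. Take

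$$w=\big([y',n_0],\,q_1(y')^S,\dots,q_{n_0}(y')^S\big).$$

The set $S$ has samples at these $n_0$ points because it covers $G(F(y))$. The set $S'$ has them by the choice of $w$. By (O1), the points $q_j(y')$ for $j\le n_0$ and the formula $G(y')$ have the same values under $S'$ as under $S$. The new view is therefore marked.

In both cases $w\prec u$, which completes the proof. ∎

### A.2 Construction of the Locally Legal Runs

We prove Lemma 6.2. Put $n=m^2$, and let $\oplus$ denote addition modulo $2$. The grid is fixed throughout.

**Step 1: storing bits in the shape of the list.** A *ladder* consists of *rungs* $0,\dots,n$, where rung $c$ has two nodes $\langle c,0\rangle$ and $\langle c,1\rangle$. It carries bits $\lambda_1,\dots,\lambda_n$, which determine its pointers:

$$\langle c-1,i\rangle\longrightarrow\langle c,\,i\oplus\lambda_c\rangle,\qquad\qquad\langle n,0\rangle\longrightarrow\langle0,1\rangle.$$

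If the bits have even sum, the ladder is a list segment from $\langle0,0\rangle$ to $\langle n,1\rangle$. If the sum is odd, $\langle0,1\rangle$ lies on a cycle.

For $1\le c<n$ and a bit $\beta$, the operation $\mathit{flip}(c,\beta)$ replaces rung $c$ in four iterations of the first loop:

1. Remove the successor of $\langle c-1,0\rangle$.
2. Remove the successor of $\langle c-1,1\rangle$.
3. Insert a node after $\langle c-1,\lambda_c\oplus\beta\rangle$, and call it $\langle c,0\rangle$.
4. Insert a node after the other node of rung $c-1$, and call it $\langle c,1\rangle$.

After the removals, $\langle c-1,i\rangle$ points to $\langle c+1,i\oplus\lambda_c\oplus\lambda_{c+1}\rangle$. The insertions therefore restore a ladder, with $\beta$ added to both $\lambda_c$ and $\lambda_{c+1}$.

The control flow, the addresses of the new nodes and the *set* of cells written do not depend on any bits. The choices made and the pointers read depend only on $\lambda_c$, $\lambda_{c+1}$ and $\beta$.

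**Step 2: a family of genuine executions.** Let $M$ be large and $U=\{0,1\}^M$. For $y=(y_e)_{e\in E}\in U^E$, define an execution in *phases*, each ending at the head of the first loop.

The initial phase builds, by insertions, one ladder with all bits zero for every $\xi\in\{1,\dots,M\}^E$. It does not depend on $y$, and we assign it the empty dependency set.

Then process the edges in a fixed order. For $e=\{i,j\}$ with $i<j$, run the phases $(e,c)$ for $c=i,\dots,j-1$. Phase $(e,c)$ applies $\mathit{flip}(c,y_e[\xi_e])$ to every ladder $\xi$, in a fixed order.

Together, the phases of $e$ add $y_e[\xi_e]$ once to $\lambda_i$ and $\lambda_j$, and twice to each bit in between. At the end, ladder $\xi$ has

$$\lambda_c=\bigoplus_{e\ni c}y_e[\xi_e].\tag{$**$}$$

The *dependency set* of phase $(e,c)$ consists of $e$ and the edges at the vertices $c$ and $c+1$. It has at most nine elements. At the start of the phase, the bits $\lambda_c,\lambda_{c+1}$ of every ladder depend only on the strings $y_{e'}$ with $e'$ in this set. Hence so do all choices made and all pointers read during the phase.

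The number of phases is independent of $M$, and their timing is independent of $y$. The length of the execution and the values of the original variables are $O(M^{|E|})$.

**Step 3: neutralising the history variables.** Colour $y$ by the list of stacks at the ends of all phases, including the history variables. Since the extension is small, a colour has $M^{o(1)}$ bits. Some colour class $A\subseteq U^E$ therefore has density $\delta\ge2^{-o(M)}$.

Choose $y^0,y^1\in U^E$ independently and uniformly, and number the edges. Let $P_j$ be the probability that $A$ contains all tuples $(y_e^{b_e})_{e\in E}$ for which $b\in\{0,1\}^E$ is zero outside the first $j$ edges. Then $P_0=\delta$.

Condition on everything except the two strings of edge $j$. The event defining $P_j$ is then the intersection of two independent events of equal probability, and the mean of that probability is $P_{j-1}$. By Cauchy–Schwarz, $P_j\ge P_{j-1}^2$. Hence

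$$P_{|E|}\ge\delta^{2^{|E|}}\ge2^{-o(M)}.$$

The probability that $y_e^0=y_e^1$ for some $e$ is at most $|E|\,2^{-M}$. For large $M$, we can therefore fix $y^0,y^1$ with $y_e^0\ne y_e^1$ for all $e$, such that all $2^{|E|}$ tuples $(y_e^{b_e})_e$ have the same colour.

For each $e$, choose a position $\xi_e$ at which the two strings differ. Exchange them if necessary so that $y_e^i[\xi_e]=i$. Let $\rho_b$ be the execution for $(y_e^{b_e})_e$.

The stacks of $\rho_b$ at the phase boundaries are now independent of $b$. Consequently, within a phase, all stacks, all accessed addresses and all written pointers and tags depend only on the restriction of $b$ to the dependency set of that phase. By $(**)$, the selected ladder $\xi$ ends with $\lambda_c=\bigoplus_{e\ni c}b_e$.

**Step 4: a pretended cycle.** Extend $\rho_b$ by leaving the first loop and choosing $s=\langle0,1\rangle$ in ladder $\xi$. Keep the heap unchanged. Compute the subsequent stacks, including the history variables, as if the reads returned

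$$\langle1,0\rangle,\ \langle2,0\rangle,\ \dots,\ \langle n,0\rangle,\ \langle0,1\rangle.$$

The assertion then fails. These stacks are independent of $b$, because the starting stack and the addresses are.

In the version with an input array, let entry $a$ hold the $a$-th choice made, and let unused entries be zero. Idle up to a time $N$ that exceeds all values occurring for any $b$. This defines $\sigma_b$.

Let $t_c$ be the time at which the final walk reads its node of rung $c-1$. The pretended walk is that of a ladder with bits $(1,0,\dots,0)$. So the step at $t_c$ is legal exactly when $b$ satisfies $c$. The last read, of $\langle n,0\rangle$, is always legal, and so is every other step. This proves property 1.

**Step 5: locality.** Let $D(t,a)$ be the union of the following three sets, omitting those that do not exist:

- the dependency set of the phase containing the step at time $t$, or the edges at $c$ if $t=t_c$;
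- the dependency set of the last phase completed by time $t$ that writes or allocates cell $a$;
- the dependency set of the phase that makes the $a$-th choice.

By Steps 1 and 2, these phases do not depend on $b$. We have $|D(t,a)|\le27$, and property 3 holds.

The values of $b$ on the first set determine the stack at time $t$ and all writes of the current phase. Those on the second determine the pointer and tags left in cell $a$ by the completed phases. Those on the third determine its input entry. This proves property 2. ∎
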